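# Faster Kernel Density Estimation in Linear Space via Stable Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel density data structure must estimate the average kernel value between a query and a dataset, to relative error $\epsilon$, whenever this average is at least $\tau$. For the Gaussian kernel in high dimension, the best query time known with space about $1/\tau$ has been about $\tau^{-0.173}$ since 2020. We reduce it to $\tau^{-1/12}$. More generally, space $\tau^{-(1+s)}$ suffices for query time $\tau^{-1/(12+16s)}$, for every $s\ge0$. Any exponent below $1/(16+16s)$ would beat the optimal hashing tradeoff for near neighbor search. For the exponential kernel, we reduce the linear-space exponent from $0.1$ to $1/22$. The construction splits the data until no second center helps a noticeable part of any cluster, and then filters each cluster around its own center. A convexity argument shows that every dataset is then as easy as one lying on a sphere of a specific radius.

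## I. Introduction

Kernel sums are a basic operation in nonparametric statistics and in kernel methods. Given a dataset $P\subset\mathbb R^d$ and a kernel $K$, the density at a query $q$ is
$$\kappa(q)=\frac1{|P|}\sum_{p\in P}K(p,q).$$
Exact evaluation reads all of $P$, so one wants a summary that is built once and serves any later query.

There are three main approaches: (1) space partitions with series expansions, whose cost is exponential in $d$; (2) samples and coresets, which are scanned in full at each query; and (3) hashing, which directs the query to the few sampled points that matter. For densities as small as $\tau$, a uniform sample needs about $1/\tau$ points, and we call this *linear space*. We study how fast a query can be answered in linear space, and how much additional space helps.

The wording of our splitting step follows the work of Lu et al. [1] on robust coresets. They test a cluster by asking whether a second center would lower its cost. If it would not, the center represents the cluster for all Lipschitz costs at once. Their conclusion, that every point is close to the center, takes too many clusters in high dimension. We ask only that no second center help a polynomially small fraction of the points. The center then predicts, for any query, a lower bound on the distance to nearly every point of the cluster. This is what a hashing scheme needs.

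### A. Related Work

The fast Gauss transform [2] represents the first approach, and the coresets of Phillips and Tai [3] the second. For the third approach, we omit factors $d$, $\epsilon^{-2}$ and $\tau^{-o(1)}$.

Charikar and Siminelakis [4] obtained query time $\tau^{-1/2}$, and Backurs, Indyk and Wagner [5] made the space linear. Charikar, Kapralov, Nouri and Siminelakis [6] reduced the problem to reporting near points under a density constraint. For the Gaussian kernel they reached $\tau^{-1/4}$ with data-independent hashing, and $\tau^{-0.173}$ with data-dependent hashing analyzed through a linear program. Their exponent for the exponential kernel is $0.1$. To our knowledge these are the best linear-space bounds.

The manuscript [7] inserts asymmetric data-independent filters into this reduction. It reports exponent $0.1865$ in linear space, and about $0.05$ in space $\tau^{-4.15}$. Hashing for other exponential-type kernels is studied in [8].

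Several of our ingredients are known:

- Sampling by distance bands comes from [6], and spending unused space on asymmetric filters comes from [7].
- The filters are those of [9]–[11], and the initial embedding uses random Fourier features [12].
- Refining a clustering until more centers stop helping also appears in [13]–[15].
- Geometrically, our splitting step is the removal of dense caps by Andoni and Razenshteyn [16], which [6] also uses. Lemma III.1 is a version of their observation that a dense cap can be detected from a data point.

What is new is the analysis of asymmetric filters on data-dependent clusters under a density constraint (Lemma III.3 and Theorem III.1), and the exponents that follow from it.

### B. Summary of Contributions

1. We give a structure that reports near points of an arbitrary dataset. Its cost is governed by one inequality on a sphere of squared radius $1/2$ (Theorem III.1).
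2. We obtain query exponent $1/(12+16s)$ for the Gaussian kernel and $1/(22+49s)$ for the exponential kernel, with space exponent $1+s$ (Theorem IV.1).
3. We show that the constant $12$ cannot be raised above $16$ without beating the hashing tradeoff for near neighbor search (Theorem V.1). We do not determine the exact optimal exponent.

**Roadmap.** Section II fixes the model and two tools. Section III develops the reporting structure, and Section IV applies it to density estimation. Section V compares the exponents with earlier bounds and with a barrier. Section VI concludes. The lemmas are proved in Appendix A.

## II. Background

### A. Kernel Density Estimation

We consider $K(p,q)=\exp(-\|p-q\|^z)$ with the Euclidean norm. The case $z=2$ is the Gaussian kernel, and $z=1$ is the exponential kernel. Other bandwidths are obtained by scaling.

**Definition II.1.** Let $\epsilon,\tau\in(0,1/2]$. An *$(\epsilon,\tau)$-estimator* is a randomized data structure that, for each fixed $q$, returns with probability at least $0.9$ a number within $\epsilon\max\{\kappa(q),\tau\}$ of $\kappa(q)$.

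We use a real RAM that can evaluate elementary functions, draw Gaussians, and sample uniformly from $P$. Exponents and accuracy parameters other than $\epsilon$ and $\tau$ are constants. The notation $\widetilde O$ hides powers of $\log n$, or of $\log(1/(\epsilon\tau))$ in the final bounds.

### B. Gaussian Filters

Fix a squared distance $x\in(0,1]$ and numbers $u\ge0$ and $v>0$. Later, $u^2$ will be a space exponent and $v^2$ a query exponent. On a sphere of squared radius $S/2$, two points at squared distance $y$ have correlation $1-y/S$. For a *scale* $S\ge x$, put
$$\alpha=1-\frac xS,\qquad a=\frac{v+\alpha u}{\sqrt{1-\alpha^2}},\qquad b=\frac{u+\alpha v}{\sqrt{1-\alpha^2}},\qquad \sigma^2=a^2+u^2=b^2+v^2 .$$
For $x\le y<2S$ and $\beta=1-y/S$, define
$$H(y,S)=\frac{(a-b\beta)^2}{1-\beta^2}=\frac{\big(u(\alpha-\beta)+v(1-\alpha\beta)\big)^2}{(1-\alpha^2)(1-\beta^2)}. \tag{1}$$
In particular, $H(x,S)=v^2$ and $H(S,S)=a^2$.

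Let $\nu\ge2$ and $t=\sqrt{2\ln\nu}$. A *filter* is a standard Gaussian vector $g$. A unit data vector $e$ passes it if $\langle g,e\rangle\ge at$. A unit query vector $e'$ passes it if $\langle g,e'\rangle\ge bt$.

**Lemma II.1.** Let $x\le S\le S_{\max}$ and $\chi=\langle e,e'\rangle$. Let $\pi$ be the probability that both vectors pass.

(a) The vectors $e$ and $e'$ pass with probabilities at most $\nu^{-a^2}$ and $\nu^{-b^2}$, respectively.

(b) If $\chi\ge\alpha$, then $\pi\ge c_0t^{-2}\nu^{-\sigma^2}$, where $c_0=c_0(x,u,v,S_{\max})>0$.

(c) If $\chi\le1-y/S$ with $y\ge x$, then $\pi\le\nu^{-b^2-H(y,S)}$ when $y<2S$, and $\pi=0$ otherwise.

(d) In all cases, $\pi\le\nu^{-b^2-a^2+2ab\chi}$.

### C. Embedding into a Bounded Sphere

**Lemma II.2.** Fix $\gamma\in(0,1/2]$ and let $\rho^2=1/(2\gamma)$. There is a random map $\psi$ from $\mathbb R^d$ to the sphere of radius $\rho$ about the origin in dimension $O(\log n)$. It takes $O(d\log n)$ space and evaluation time. For any fixed $p,q$, with probability at least $1-n^{-8}$,
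$$\min\{1,\|p-q\|^2\}-\gamma\le\|\psi(p)-\psi(q)\|^2\le\|p-q\|^2+\gamma. \tag{2}$$

## III. Reporting Near Points with Stable Clusters

### A. Motivating Example

Scale the Gaussian kernel so that it equals $n^{-y}$ at squared distance $y$, and suppose $\kappa(q)\approx1/n$. The contribution of the points at squared distance about $x$ can be estimated from a sample of $n^{1-x}$ points, provided that we can find such points in the sample.

Suppose first that all the other sampled points are at squared distance $1$. The symmetric hashing of [16] then has query exponent $(1-x)x/(2-x)$. Its maximum is $3-2\sqrt2\approx0.1716$, very close to the bound of [6]. At the worst $x$, however, the tables occupy only about $n^{0.59}$ words. Asymmetric filters can use the remaining space.

The difficulty is that a general sample also has up to $n^{y-x}$ points at each intermediate squared distance $y$. The rate at which filters discard them depends on the scales of the clusters that the query meets, and the dataset controls these scales.

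### B. Splitting by a Second Center

In this subsection, the data and the query lie on the sphere of radius $\rho\ge1$ about the origin. Fix $\delta\in(0,1]$ and put
$$h=\frac{\delta^2}{18\rho^4},\qquad \eta=h^2\rho^2,\qquad D=\lfloor\rho^2/\eta\rfloor+1 .$$
The *level* of a point $p$ relative to a center $o$ is the least multiple of $\eta$ that exceeds $\|p-o\|^2$.

A *cluster* $(A,o,R)$ is a nonempty multiset $A$ of data points, all within distance $\rho$ of $o$ and all of level $R$. There are at most $D$ possible values of $R$, and every query satisfies $\|q-o\|\le3\rho$.

Each $p'\in A$ proposes the second center $o+h(p'-o)$. We say that $p'$ *helps* $p$ if the squared distance from $p$ to this center is at most $\|p-o\|^2-\eta$. We call $p$ *exceptional* for $q$ if $\langle p-o,q-o\rangle>\delta$. Every other point satisfies
$$\|p-q\|^2\ge\|p-o\|^2+\|q-o\|^2-2\delta .$$

**Lemma III.1.** Among any $k\ge1$ points of a cluster that are exceptional for the same query, one is helped by at least $hk$ points of the cluster.

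The procedure **Split**$(A,o,R)$ has an integer parameter $J$ and works as follows.

1. Draw $J$ independent uniform pivots from $A$.
2. Assign each point that is helped by a pivot to the center proposed by the first such pivot.
3. Group the assigned points by pivot and new level, and apply Split to each group. Each group is a cluster of level at most $R-\eta$.
4. Output the unassigned points, if any, as a *stable cluster* with center $o$ and level $R$.

**Lemma III.2.** Split partitions $A$ into stable clusters using $O(DJ|A|)$ distance computations. At most $(2J)^i$ of them have level $R-i\eta$. If $|A|e^{-\theta J}\le\theta$, then for any fixed query, the expected total number of exceptional points in the stable clusters of that level is at most $(2J)^i(1+1/h)\theta|A|$.

To filter a stable cluster $(A,o,R)$, we prepare for each possible level $R'$ of the query relative to $o$. There are constantly many such levels. Put
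$$S_0=R+R',\qquad S=\max\{S_0,x\},\qquad w_p=\frac{p-o}{\sqrt R},\qquad w'_q=\frac{2\sqrt R\,(q-o)}{S_0}.$$
Both vectors have norm at most one, since $4RR'\le S_0^2$. Define the unit vectors
$$e_p=\Big(\sqrt{\tfrac{S_0}S}\,\big(w_p,\sqrt{1-\|w_p\|^2},0\big),\ \sqrt{1-\tfrac{S_0}S}\Big),$$
$$e'_q=\Big(\sqrt{\tfrac{S_0}S}\,\big(w'_q,0,\sqrt{1-\|w'_q\|^2}\big),\ \sqrt{1-\tfrac{S_0}S}\Big).$$
The vector $e_p$ depends on the query only through $R'$. Direct expansion gives
$$\langle e_p,e'_q\rangle=1-\frac{y'}S,\qquad y'=S_0-2\langle p-o,q-o\rangle\in\big[\|p-q\|^2,\ \|p-q\|^2+2\eta\big]. \tag{3}$$
Thus the cluster behaves like a sphere of scale $S$, where $x\le S\le S_{\max}:=10\rho^2+2$.

### C. Reporting Algorithm

Fix $0<x'<x\le1$, $u\ge0$, $v>0$ and $\xi>0$. Choose the following constants in order.

1. Let $\gamma=\min\{\xi/4,(x-x')/2\}$. This fixes $\rho$ and $S_{\max}$.
2. Let $\Sigma\ge1$ be an upper bound on $\sigma^2$ for all $S\in[x,S_{\max}]$.
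3. Let $\delta=\gamma x/(4\Sigma)$. This fixes $h$, $\eta$ and $D$, and gives $2\eta\le\gamma$.
4. Let $T$ be an integer with $(2D+1)\Sigma/T\le\gamma$.

For a large parameter $n$, set
$$\nu=n^{1/T},\qquad\theta=\nu^{-\Sigma},\qquad J=\lceil\nu^{2\Sigma}\rceil,\qquad M(S)=\big\lceil c_0^{-1}\ln(2T)\,t^2\nu^{\sigma^2}\big\rceil .$$
These choices ensure
$$(2J)^DM(S)=\widetilde O(n^\gamma). \tag{4}$$

> **Algorithm 1: Stable Cluster Filtering**
>
> *Construction.*
> 1. Map the data by $\psi$. They form one cluster centered at the origin, called the *bucket* of depth $0$.
> 2. Apply Split to each bucket of depth $j<T$.
> 3. For each resulting stable cluster and each query level $R'$, draw $M(S)$ independent filters. For each filter, the points $p$ whose vector $e_p$ passes form a bucket of depth $j+1$, with the center and level of the stable cluster.
> 4. Store only the nonempty buckets and their filters.
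>
> *Query.*
> 1. Map $q$ by $\psi$ and visit the bucket of depth $0$.
> 2. At a bucket of depth less than $T$, go through all its stable clusters. In each, compute $R'$ and visit the buckets built for $R'$ whose filter $e'_q$ passes.
> 3. At a bucket of depth $T$, report all its points.

### D. Performance Guarantee

*Sketch of analysis:* A path followed by the query meets scales $S_1,\dots,S_T$. We use three observations.

1. Stability makes the whole bucket shrink at rate $H(S_j,S_j)$ in round $j$. Large scales are good for this.
2. An individual point at squared distance $y$ is discarded at rate $H(y,S_j)$. Small scales are good for this.
3. Both rates are convex in the scale. If the mean scale is at least $1$, the first rate does at least as well as at the constant scale $1$. Otherwise the second does.

*Complete analysis:* The third observation is the following lemma.

**Lemma III.3.** The function $S\mapsto H(S,S)$ is convex and nondecreasing on $[x,\infty)$. For each $y\ge x$, the function $S\mapsto H(y,S)$ is convex and nonincreasing on $\{S:S\ge x,\ S>y/2\}$.

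For a list of points $p_1,\dots,p_m$, define the *load* of a query by
$$\Lambda(q)=\sum_{i=1}^m n^{\,x-\min\{1,\|p_i-q\|^2\}} .$$

**Theorem III.1.** Suppose that
$$H(y,1)\ge y-x\qquad\text{for all }y\in[x,1]. \tag{5}$$
For sufficiently large $n$ and any $m\le n^3$ points in $\mathbb R^d$, Algorithm 1 uses expected space $\widetilde O(dm+mn^{u^2})$ and expected construction time $O(dmn^{u^2+\xi})$. For each fixed query $q$:

(i) each point with $\|p-q\|^2\le x'$ is reported with probability at least $1/3$;

(ii) the expected query time is $O\big(dn^{v^2+\xi}(1+\Lambda(q))\big)$, including $O(d)$ work for each reported point.

*Proof.* **Space and construction.** In each round, a point of a bucket enters exactly one stable cluster. By Lemma II.1(a), it is then copied into $\sum_{R'}M(S)\nu^{-a^2}=\widetilde O(\nu^{u^2})$ buckets or fewer in expectation. Since $T$ is constant, the expected total size of all buckets is $\widetilde O(mn^{u^2})$.

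This also bounds the number of stored centers and filters, each of which takes $O(\log n)$ words. By Lemma III.2 and (4), the construction spends $\widetilde O(n^\gamma)$ time per point of each bucket. Adding the cost of the embedding gives both bounds.

**Reporting.** Let $\|p-q\|^2\le x'$ and suppose that (2) holds for this pair. In every stable cluster containing $p$, (3) gives $y'\le x'+\gamma+2\eta\le x$. By Lemma II.1(b), the conditional probability that no filter passes both vectors is at most $1/(2T)$. The query examines every stable cluster of a visited bucket, so $p$ is reported with probability at least $1/2$. Allowing for the failure of (2) proves (i).

**Query time.** Fix $\psi$. Until the last paragraph, distances are measured after the embedding, and $\widehat\Lambda$ is the load computed with these distances. Call a point *close* if its squared distance to $q$ is at most $x$. By the definition of the load,
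$$\#\{\text{close points}\}\le\widehat\Lambda,\qquad mn^{x-1}\le\widehat\Lambda. \tag{6}$$

The *profile* of a path is the sequence $(R_j,R'_j)_{j=1}^T$ of the levels of its stable clusters and the corresponding query levels. There are constantly many profiles, so it suffices to treat one. It determines the scales $S_j$ and the parameters $a_j,b_j$. Below, we count only visited buckets whose path agrees with this profile up to their depth.

Let $R_0$ be the level of the root, and put $B_j=(2J)^{(R_{j-1}-R_j)/\eta}$. Choose $F=\widetilde O(\nu^{v^2})$ with $F\ge1$ and $F\ge M(S)\nu^{-b^2}$ for all $S$. By Lemmas III.2 and II.1(a), the expected number of visited buckets of depth $j$ is at most
$$W_j=F^j\prod_{i\le j}B_i .$$
Levels never increase along a path, so $B_i\ge1$ and $\prod_iB_i\le(2J)^D$. Hence
$$W_j\le W_T=\widetilde O(n^{v^2+\gamma}).$$
By (4), the expected work spent at depths less than $T$ is $\widetilde O(n^{v^2+2\gamma})$.

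Let $Z_j$ be the expected total size of the visited buckets of depth $j$. It remains to bound $Z_T$. Write $\bar S=\frac1T\sum_jS_j$.

*Case 1: $\bar S\ge1$.* In round $j$ we distinguish three kinds of points.

- Each close point lies in at most $F^j$ visited buckets of depth $j$ in expectation. By (6), these points contribute at most $F^j\widehat\Lambda$ to $Z_j$.
- Consider a point that is neither close nor exceptional in its stable cluster. If $S_j=R_j+R'_j$, its correlation in (3) is at most $2\delta/x$. Otherwise $S_j=x$ and the correlation is negative. Since $a_jb_j\le\Sigma$ and $4\Sigma\delta/x=\gamma$, Lemma II.1(d) bounds the contribution of these points by $F\nu^{\gamma-a_j^2}Z_{j-1}$.
- For large $n$ we have $me^{-\theta J}\le\theta$. By Lemmas III.2 and II.1(a), the exceptional points contribute at most $FB_j(1+1/h)\theta Z_{j-1}$. Here $\theta\le\nu^{-a_j^2}$.

Adding these bounds and dividing by $W_j$ gives
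$$\frac{Z_j}{W_j}\le\widehat\Lambda+(2+1/h)\,\nu^{\gamma-a_j^2}\,\frac{Z_{j-1}}{W_{j-1}},\qquad \frac{Z_0}{W_0}=m .$$
By Lemma III.3, Jensen's inequality and (5),
$$\frac1T\sum_ja_j^2=\frac1T\sum_jH(S_j,S_j)\ge H(\bar S,\bar S)\ge H(1,1)\ge1-x .$$
Unrolling the recurrence and using (6), we obtain
$$Z_T=O\big(n^\gamma W_T(\widehat\Lambda+mn^{x-1})\big)=O(n^\gamma W_T\widehat\Lambda).$$

*Case 2: $\bar S<1$.* Consider a point $p$ that is not close, and let $y=\min\{1,\|p-q\|^2\}\in[x,1]$. By (3), its correlation in round $j$ is at most $1-y/S_j$.

If $2S_j\le y$ for some $j$, then by Lemma II.1(c) the point does not contribute to $Z_T$. Otherwise, since it enters only one stable cluster of each bucket, it contributes at most $F^T\prod_j\nu^{-H(y,S_j)}$. By Lemma III.3, Jensen's inequality and (5),
$$\frac1T\sum_jH(y,S_j)\ge H(y,\bar S)\ge H(y,1)\ge y-x .$$
So $p$ contributes at most $F^Tn^{x-y}$. A close point contributes at most $F^T$, and its term in $\widehat\Lambda$ is at least one. Therefore $Z_T\le F^T\widehat\Lambda$.

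In both cases $Z_T=\widetilde O(n^{v^2+2\gamma}\widehat\Lambda)$. Finally, we average over $\psi$. With probability at least $1-n^{-5}$, (2) holds between $q$ and all data points, and then $\widehat\Lambda\le n^\gamma\Lambda(q)$. We always have $\widehat\Lambda\le n^4$. Hence $\mathbb E\widehat\Lambda\le n^\gamma\Lambda(q)+1$, and (ii) follows from $3\gamma<\xi$. ∎

**Corollary III.1.1.** The conclusions of Theorem III.1 hold if
$$16u^2v^2\ge\big(x(2-x)\big)^{3/2}\qquad\text{or}\qquad v^2\ge4x .$$

*Proof.* At scale $1$ we have $\alpha=1-x$ and $\beta=1-y$. Put $\omega=\sqrt{1-\alpha^2}=\sqrt{x(2-x)}$. Then
$$2(1-\alpha\beta)-(1+\omega)(1-\beta^2)=\big(\sqrt{1-\omega}-\beta\sqrt{1+\omega}\big)^2\ge0 .$$
Applying the arithmetic–geometric mean inequality to the numerator of (1), and then to $1+\omega$, gives
$$H(y,1)\ge\frac{4uv(y-x)(1-\alpha\beta)}{\omega^2(1-\beta^2)}\ge\frac{2uv(1+\omega)}{\omega^2}(y-x)\ge\frac{4uv}{\omega^{3/2}}(y-x).$$
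So the first condition implies (5).

For the second condition, use $1-\alpha\beta\ge y$, $1-\alpha^2\le2x$ and $1-\beta^2\le2y$ in (1). This gives $H(y,1)\ge v^2y/(4x)\ge y$. ∎

## IV. Kernel Density Estimation

We now combine Algorithm 1 with the band sampling of [6].

**Theorem IV.1.** Fix $s\ge0$ and $\xi'>0$, and let
$$Q=\frac1{12+16s}\quad\text{if }z=2,\qquad Q=\frac1{22+49s}\quad\text{if }z=1 .$$
Every finite dataset in $\mathbb R^d$ has an $(\epsilon,\tau)$-estimator with

- space $\widetilde O(d\epsilon^{-2}\tau^{-(1+s)})$,
- query time $\widetilde O(d\epsilon^{-2}\tau^{-Q})$, and
- construction time $\widetilde O(d\epsilon^{-2}\tau^{-(1+s+\xi')})$.

*Proof.* **Exponents.** Let $f(y)=y^{z/2}$, which is concave and subadditive. Define
$$Q^*=\sup_{0<x\le1}\frac{f'(x)^2\,(x(2-x))^{3/2}}{16\,(s+f(x))}.$$
On $(0,1]$ we have $x(2-x)\le1$ and $x^{1/2}(2-x)^{3/2}\le3\sqrt3/4$. For $z=2$, the reciprocal of the ratio above is
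$$\frac{16s}{(x(2-x))^{3/2}}+\frac{16}{x^{1/2}(2-x)^{3/2}}\ge16s+\frac{64}{3\sqrt3}>16s+12 .$$
For $z=1$, it is
$$\frac{64s}{x^{1/2}(2-x)^{3/2}}+\frac{64}{(2-x)^{3/2}}\ge\frac{256s}{3\sqrt3}+16\sqrt2>49s+22 .$$
Thus $Q^*<Q$. Fix $V\in(Q^*,Q)$ and an integer $k\ge2$ with
$$f(2/k)\le\min\{(V-Q^*)/4,\ (Q-V)/2\}. \tag{7}$$

**Sampling.** Fix a large $n$, and divide all coordinates by $(\ln n)^{1/z}$. The kernel value at squared distance $y$ is then $n^{-f(y)}$. For $0\le i\le k-2$, let band $i$ consist of the points with $y\in[i/k,(i+1)/k)$. Band $k-1$ consists of those with $y\ge1-1/k$.

For each $i$, draw $m_i=\lceil n^{1-f(i/k)}\rceil$ independent uniform points from all of $P$. Define
$$X=\sum_i\frac1{m_i}\sum_{\substack{p\text{ in sample }i\\ p\text{ in band }i}}K(p,q).$$
Then $\mathbb EX=\kappa(q)$. Kernel values in band $i$ are at most $m_i/n$, so $\operatorname{Var}X\le\kappa(q)/n$.

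**Finding the terms of $X$.** The last sample has at most $2n^{f(1/k)}\le2n^Q$ points, and we scan it. For $i\le k-2$, set
$$x'=\frac{i+1}k,\qquad x=\frac{i+2}k,\qquad\lambda=f'(x),\qquad U=s+f(i/k).$$
Run Algorithm 1 on sample $i$ with parameter $n^\lambda$ in place of $n$, and with $u^2=U/\lambda$ and $v^2=V/\lambda$. Choose $\xi$ so that $\lambda\xi\le\min\{\xi',(Q-V)/2\}$. Since $\lambda\ge1/2$, we have $m_i\le(n^\lambda)^3$ for large $n$.

We check that Corollary III.1.1 applies. If $4f(x)\le V$, then $x\lambda\le f(x)$ gives $v^2\ge4x$. Otherwise, (7) gives
$$U\ge s+f(x)-f(2/k)\ge\frac{Q^*}V\,(s+f(x)),$$
and so $16UV\ge\lambda^2(x(2-x))^{3/2}$, which is the first condition.

The expected space is $\widetilde O(dm_i+m_in^U)=\widetilde O(dn^{1+s})$, and the expected construction time is $O(dn^{1+s+\xi'})$. By concavity, $\lambda(x-y)\le f(x)-f(y)$ for all $y\ge0$. Averaging over the sample therefore gives
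$$\mathbb E\Lambda(q)\le m_in^{f(x)}\big(\kappa(q)+1/n\big)\le2n^{f(2/k)}\big(1+n\kappa(q)\big).$$
By Theorem III.1 and (7), the expected query time is $O\big(dn^Q(1+n\kappa(q))\big)$.

Use $O(\log(1/\epsilon))$ independent copies of each reporting structure, so that each term of $X$ is missed with probability at most $\epsilon/40$. We remove repeated reports by sample index and test band membership exactly. This gives $\widetilde X\le X$ with $\mathbb E(X-\widetilde X)\le\epsilon\kappa(q)/40$.

Average $\lceil80/\epsilon^2\rceil$ independent copies of $\widetilde X$. By Chebyshev's inequality, the sampling error exceeds $\frac\epsilon2\max\{\kappa(q),1/n\}$ with probability at most $1/20$. By Markov's inequality, the same is true of the missed terms. A median of $O(\log(2/\tau))$ such averages gives a value $E_n$ satisfying
$$|E_n-\kappa(q)|\le\epsilon\max\{\kappa(q),1/n\} \tag{8}$$
except with probability $\tau/100$.

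**Unknown density.** Build these structures for $n=n_0,2n_0,4n_0,\dots$, ending at the first value that is at least $1/\tau$. Here $n_0$ is a large constant. With probability at least $0.99$, (8) holds for all these values. The query computes $E_n$ in increasing order of $n$ and returns the first one with $E_n\ge2/n$. If there is none, it returns the last.

Assume (8), and recall that $\epsilon\le1/2$. If $E_n\ge2/n$, then $\kappa(q)\ge1/n$, so the error is at most $\epsilon\kappa(q)$. At the last value we have $1/n\le\tau$. The answer is therefore correct in both cases.

The search stops as soon as $\kappa(q)\ge4/n$. It thus uses only values with $n\kappa(q)\le\max\{8,n_0\}$, whose total expected cost is $\widetilde O(d\epsilon^{-2}\tau^{-Q})$. Finally, abort if the space, construction time or query time exceeds $100$ times its expectation bound. The total failure probability is at most $0.04$. ∎

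## V. Performance Comparison

Table I lists the exponents of $1/\tau$, ignoring $o(1)$ terms in earlier results.

**Table I: Space and Query Exponents**

| Kernel | Space | Earlier query exponent | Theorem IV.1 |
|---|---|---|---|
| Gaussian | $1$ | $0.173$ [6] | $1/12<0.084$ |
| Gaussian | $4.15$ | about $0.05$ [7] | $1/62.4<0.017$ |
| Exponential | $1$ | $0.1$ [6] | $1/22<0.046$ |

In particular, the Gaussian query exponent $0.05$ now needs space exponent $1.5$ instead of $4.15$.

To see how much room remains, consider the *isolated near neighbor problem*. We are given $m$ points, and each query is promised to have one point within distance $r$ and all others beyond $cr$. The task is to find the near point. With $\alpha=1-1/c^2$, hashing achieves space $m^{1+\rho_u+o(1)}$ and query time $m^{\rho_q+o(1)}$ whenever
$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\sqrt{1-\alpha^2}. \tag{9}$$
Andoni, Laarhoven, Razenshteyn and Waingarten [10] proved this, and showed that it is optimal on random instances in their list-of-points model of hashing.

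**Theorem V.1.** Suppose that the Gaussian kernel has $(1/2,\tau)$-estimators with space $\widetilde O(\tau^{-(1+s)})$ and query time $\widetilde O(\tau^{-Q})$, up to factors polynomial in $d$, where $s\ge0$ and $0\le Q<1/(16+16s)$. Then for some $c>1$, the isolated near neighbor problem has a data structure whose exponents violate (9).

*Proof.* Let $\alpha=1/(4s+4)$, $c^2=1/(1-\alpha)$ and $n=(4m)^{1/\alpha}$. Scale the points so that $(cr)^2=\ln n$. A subset containing the near point has density at least $n^{\alpha-1}/m=4/n$. Any other nonempty subset has density at most $1/n$. An estimator with $\tau=1/n$ distinguishes these cases.

For each bit position, build $O(\log m)$ estimators on the points whose index has that bit set. Majority votes then recover the index of the near point. The exponents are $1+\rho_u=(1+s)/\alpha=1/(4\alpha^2)$ and $\rho_q=Q/\alpha<1/4$. Hence
$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}<\tfrac12+\tfrac12\sqrt{1-4\alpha^2}\le1-\alpha^2\le\sqrt{1-\alpha^2}. \qquad∎$$

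*Remark:* Theorem V.1 is a reduction, and not an unconditional lower bound for general data structures.

## VI. Conclusion

Gaussian kernel densities can be estimated in linear space with query exponent $1/12$, less than half the previous exponent. The second-center test makes entire buckets shrink at large scales, filters remove individual points at small scales, and convexity covers every mixture of the two. Unless the tradeoff (9) can be beaten, the optimal query exponent at space exponent $1+s$ lies between $1/(16+16s)$ and $1/(12+16s)$. Closing this gap remains open.

## Appendix A: Proofs

### A.1. Proof of Lemma II.1

Part (a) is the Gaussian tail bound, since $a,b\ge0$.

For $\lambda_1,\lambda_2\ge0$, apply Markov's inequality to $\exp\big(t\langle g,\lambda_1e+\lambda_2e'\rangle\big)$. This gives
$$\pi\le\nu^{-(2\lambda_1a+2\lambda_2b-\lambda_1^2-\lambda_2^2-2\chi\lambda_1\lambda_2)}. \tag{10}$$
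The choice $(\lambda_1,\lambda_2)=(a,b)$ proves (d).

For (c) with $y<2S$, let $\beta=1-y/S\in(-1,\alpha]$ and take
$$\lambda_1=\frac{a-b\beta}{1-\beta^2},\qquad\lambda_2=\frac{b-a\beta}{1-\beta^2}.$$
These are nonnegative because $a-b\alpha=v\sqrt{1-\alpha^2}$ and $b-a\alpha=u\sqrt{1-\alpha^2}$. We may therefore replace $\chi$ by $\beta$ in (10). The expression in parentheses becomes
$$\frac{a^2+b^2-2ab\beta}{1-\beta^2}=b^2+H(y,S).$$
If $y\ge2S$, the hypothesis forces $e'=-e$. Both vectors cannot pass, since $a+b>0$.

For (b), a bivariate Gaussian orthant probability is nondecreasing in the correlation [17], so we may take $\chi=\alpha$. The joint density at $(at,bt)$ is at least an absolute constant times $\nu^{-b^2-H(x,S)}=\nu^{-\sigma^2}$. On the square $[at,at+1/t]\times[bt,bt+1/t]$, its logarithm changes by $O(1)$, uniformly for $S\in[x,S_{\max}]$. Integrating over this square proves (b). ∎

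### A.2. Proof of Lemma II.2

Draw $g_1,\dots,g_\ell$ independently from $N(0,2\gamma I_d)$, and set
$$\psi(p)=(2\gamma\ell)^{-1/2}\big(\cos\langle g_i,p\rangle,\ \sin\langle g_i,p\rangle\big)_{i\le\ell}.$$
Then $\|\psi(p)\|^2=1/(2\gamma)$ and
$$\|\psi(p)-\psi(q)\|^2=\frac1{\gamma\ell}\sum_i\big(1-\cos\langle g_i,p-q\rangle\big).$$
With $y=\|p-q\|^2$, the mean of this quantity is $(1-e^{-\gamma y})/\gamma$, which lies between $\min\{1,y\}-\gamma/2$ and $y$. By Hoeffding's inequality, a deviation larger than $\gamma/2$ has probability at most $2e^{-\ell\gamma^4/8}$. So $\ell=O(\log n)$ suffices. ∎

### A.3. Proof of Lemma III.1

Let $E$ be the given multiset of $k$ exceptional points. Since $\|q-o\|\le3\rho$,
$$\sum_{p,p'\in E}\langle p-o,p'-o\rangle=\Big\|\sum_{p\in E}(p-o)\Big\|^2\ge\frac{k^2\delta^2}{9\rho^2}=2h\rho^2k^2 .$$
Each term is at most $\rho^2$. Hence at least $hk^2$ ordered pairs have inner product at least $h\rho^2$. For such a pair, moving the center to $o+h(p'-o)$ lowers the squared distance of $p$ by
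$$2h\langle p-o,p'-o\rangle-h^2\|p'-o\|^2\ge h^2\rho^2=\eta ,$$
so $p'$ helps $p$. Some $p\in E$ is the first entry of at least $hk$ such pairs. ∎

### A.4. Proof of Lemma III.2

Each reassignment brings a point closer to its center and lowers its level by at least $\eta$. A point thus takes part in at most $D$ calls and ends in exactly one stable cluster. This gives the partition and the time bound.

There is one call at level $R$. A call at level $R-i\eta$ with $i\ge1$ is specified by an *address*: a composition of $i$ recording the successive drops in level, with a pivot index for each part. There are $J(J+1)^{i-1}\le(2J)^i$ addresses, and each call outputs at most one stable cluster of its own level.

Fix an address, and condition on the input $A'\subseteq A$ of that call, if the call occurs. A point helped by at least $\theta|A'|$ points of $A'$ stays unassigned with probability at most $e^{-\theta J}$. With probability at least $1-|A|e^{-\theta J}\ge1-\theta$, no such point stays. In that event, Lemma III.1 shows that at most $\theta|A'|/h$ unassigned points are exceptional. Otherwise, at most $|A'|$ are.

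The expected number of exceptional points output at this address is therefore at most $(1+1/h)\theta|A|$. Summing over the addresses completes the proof. ∎

### A.5. Proof of Lemma III.3

Put $A_+=(1+\alpha)(1-\beta)$ and $A_-=(1-\alpha)(1+\beta)$. Then
$$A_+-A_-=2(\alpha-\beta),\qquad A_++A_-=2(1-\alpha\beta),\qquad A_+A_-=(1-\alpha^2)(1-\beta^2).$$
Substituting in (1) gives $H(y,S)=G(A_+/A_-)$, where
$$G(r)=\frac{(u+v)^2}4\,r+\frac{(u-v)^2}{4r}+\frac{v^2-u^2}2,\qquad \frac{A_+}{A_-}=\frac yx\Big(1+\frac{y-x}{2S-y}\Big)\ge1 .$$
The function $G$ is convex. It is nondecreasing on $[1,\infty)$ because $|u-v|\le u+v$.

For $y=S$, the ratio $A_+/A_-$ equals $(2S-x)/x$, which is affine and increasing in $S$. For fixed $y\ge x$, the ratio is convex and nonincreasing in $S>y/2$. Composing with $G$ proves both claims. ∎

## References

[1] H. Lu, M.-J. Li, T. He, S. Wang, V. Narayanan, and K. S. Chan, "Robust coreset construction for distributed machine learning," *IEEE J. Sel. Areas Commun.*, 2020. arXiv:1904.05961.

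[2] L. Greengard and J. Strain, "The fast Gauss transform," *SIAM J. Sci. Stat. Comput.*, 1991.

[3] J. M. Phillips and W. M. Tai, "Near-optimal coresets of kernel density estimates," *Discrete Comput. Geom.*, 2020.

[4] M. Charikar and P. Siminelakis, "Hashing-based-estimators for kernel density in high dimensions," in *FOCS*, 2017.

[5] A. Backurs, P. Indyk, and T. Wagner, "Space and time efficient kernel density estimation in high dimensions," in *NeurIPS*, 2019.

[6] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis, "Kernel density estimation through density constrained near neighbor search," in *FOCS*, 2020.

[7] "Faster kernel density estimation via hashing based time–space tradeoffs," manuscript, OpenReview, 2025.

[8] B. Gorodissky and T. Wagner, "Locality sensitive hashing for p-exponential kernels with applications to density estimation," arXiv:2610.05174, 2026.

[9] A. Becker, L. Ducas, N. Gama, and T. Laarhoven, "New directions in nearest neighbor searching with applications to lattice sieving," in *SODA*, 2016.

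[10] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," in *SODA*, 2017.

[11] T. Christiani, "A framework for similarity search with space-time tradeoffs using locality-sensitive filtering," in *SODA*, 2017.

[12] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *NIPS*, 2007.

[13] D. Feldman, M. Schmidt, and C. Sohler, "Turning big data into tiny data: Constant-size coresets for k-means, PCA and projective clustering," in *SODA*, 2013.

[14] A. Barger and D. Feldman, "k-means for streaming and distributed big sparse data," in *SDM*, 2016.

[15] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn, "Deterministic clustering in high dimensional spaces: Sketches and approximation," in *FOCS*, 2023. arXiv:2310.04076.

[16] A. Andoni and I. Razenshteyn, "Optimal data-dependent hashing for approximate near neighbors," in *STOC*, 2015.

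[17] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, 1962.
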